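# Rates of weak ergodicity outside σ-porous sets: a separability dichotomy for stochastic feasibility problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski studied sequences of random nonexpansive mappings with values in a bounded, closed and convex set $F$. They proved that, outside a σ-porous set, the supremum $D_n$ of the diameters of the ranges of all products of $n$ mean operators tends to zero. We determine which rates can be added to this theorem when the space is a Hilbert space and $F$ has nonempty interior. In a separable space, even on the real line, no rate can be added, not even along a subsequence. In a nonseparable space, $\liminf D_n\sqrt{n/\log n}=0$ outside a σ-porous set, and no rate of smaller order is possible. In the same setting, the optimal porosity constants of the exceptional sets used by these authors tend to zero if and only if the space is separable.

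**Mathematics Subject Classification (2010):** 47H09, 47J25, 54E52, 46C05, 90C48.

**Keywords:** Hilbert space, infinite product, nonexpansive mapping, porous set, rate of convergence, stochastic feasibility problem, weak ergodicity.

## 1. Introduction and background

This paper concerns the limits of the porosity approach to stochastic feasibility problems. We ask whether the weak ergodic theorem of [4] remains true when a prescribed speed is added to its conclusion.

We first fix the terminology. Let $\mathcal B(y,r)$ denote an open ball in a complete pseudo-metric space. A set $E$ is *porous with constant* $\alpha\in(0,1)$ if, for some $r_0>0$, every ball $\mathcal B(y,r)$ with $0<r\le r_0$ contains a ball $\mathcal B(z,\alpha r)$ which misses $E$. Countable unions of porous sets are called *σ-porous*. This is the notion used in [4]; it is a form of lower porosity [17].

Let $X$ be a Banach space, let $F\subset X$ be nonempty, bounded, closed and convex, and let $F\subset K\subset X$. Write $\mathcal N$ for the set of nonexpansive mappings $K\to F$. Given a probability space $(\Omega,\mathcal A,\mu)$, let $\mathcal N_\Omega$ consist of those $T:\Omega\to\mathcal N$ for which every mapping $\omega\mapsto T(\omega)x$ is strongly measurable. The mean $\widetilde Tx=\int_\Omega T(\omega)x\,d\mu(\omega)$ belongs to $\mathcal N$. The space $\mathcal M_\Omega$ of all sequences $\mathbf T=\{T_n\}_{n=1}^\infty\subset\mathcal N_\Omega$ carries the complete pseudo-metric
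$$\rho(\mathbf T,\mathbf S)=\sup_n\sup_{x\in K}\|\widetilde T_nx-\widetilde S_nx\|.$$
Put
$$D_n(\mathbf T)=\sup_{s:\mathbb N\to\mathbb N}\operatorname{diam}\ \widetilde T_{s(n)}\cdots\widetilde T_{s(1)}(K).$$
These numbers are nonincreasing in $n$. We denote their limit by $D_\infty(\mathbf T)$.

Let $\mathcal G_k$ be the set of those $\mathbf T$ for which there is no $n$ such that every product of $n$ means sends every pair of points of $K$ to a pair at distance less than $1/k$. Then
$$\{D_\infty>1/k\}\subset\mathcal G_k\subset\{D_\infty\ge1/k\}.\tag{1.1}$$

**Theorem 1.1** ([4, Lemma 3.1 and Theorem 2.1]). *Each $\mathcal G_k$ is porous, with a constant of order $1/k$. Consequently, $D_n(\mathbf T)\to0$ for all $\mathbf T$ outside a σ-porous subset of $\mathcal M_\Omega$.*

Results of this type go back to de Blasi and Myjak [6]. Category versions for infinite products and for stochastic feasibility problems appear in [12], [14], [8] and [3]. For a single mapping, it is known that outside a σ-porous set one obtains a Rakotch contraction [13] which is not a strict contraction [1], [7]; for unbounded domains, see [2]. Theorem 1.1 is the closest predecessor of our results. We know of no earlier work which decides whether it admits a rate.

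We use the following classical theorem.

**Theorem 1.2** (Kirszbraun–Valentine [16]). *A nonexpansive mapping from a subset of a Hilbert space $X$ into $X$ has a nonexpansive extension to all of $X$.*

Section 2 contains our results, Section 3 the lemmata on which they rest, and Section 4 their proofs.

**From now on, $X\ne\{0\}$ is a real Hilbert space and $F$ has nonempty interior.** The set $K\supset F$ and the probability space are arbitrary.

## 2. Statements of the main results

For a sequence $a=\{a_n\}$ of positive numbers, let
$$\mathcal S(a)=\{\mathbf T\in\mathcal M_\Omega:\ D_n(\mathbf T)\to0\ \text{ and }\ D_n(\mathbf T)\ge a_n\text{ for all sufficiently large }n\}.$$
If $\mathcal S(a)$ is not σ-porous, then discarding a σ-porous set cannot guarantee even that $D_n<a_n$ infinitely often. We also put
$$w_n=\sqrt{\frac{\log n}{n}}.$$

**Theorem 2.1.** *Let $X$ be separable and let $a_n\to0$. Then $\mathcal S(a)\cap\mathcal V$ is not σ-porous for any nonempty open set $\mathcal V\subset\mathcal M_\Omega$.*

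**Theorem 2.2.** *Let $X$ be nonseparable.*

(a) *Outside a σ-porous subset of $\mathcal M_\Omega$ we have $\liminf_{n\to\infty}D_n(\mathbf T)/w_n=0$.*

(b) *If $a_n/w_n\to0$, then $\mathcal S(a)\cap\mathcal V$ is not σ-porous for any nonempty open set $\mathcal V\subset\mathcal M_\Omega$.*

Separability also decides whether the constants in Theorem 1.1 have to degenerate.

**Theorem 2.3.** *Let $\alpha_k^*$ be the supremum of the constants with which $\mathcal G_k$ is porous, where $r_0$ may depend on $k$ and on the constant. If $X$ is separable, then $\alpha_k^*\to0$. Otherwise, $\inf_k\alpha_k^*>0$.*

For comparison, we record the much simpler situation for Baire category.

**Proposition 2.4.** *Let $0<a_n\to0$. Then $\limsup D_n/a_n=\infty$ on a residual subset of $\mathcal M_\Omega$. If, in addition, $a_n^{1/n}\to1$, then $\liminf D_n/a_n=0$ on a residual subset, and so $\mathcal S(a)$ is meager.*

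The first assertion shows that the lower limit in Theorem 2.2(a) cannot be replaced by a limit. By Theorems 2.1 and 2.2(b), the second assertion with $a_n=n^{-1/2}$ is a generic convergence theorem which has no σ-porous refinement.

## 3. Auxiliary results

We begin with some conventions. We write $B(x,t)$ for a closed ball in $X$ and put $B(t)=B(0,t)$. A similarity of $X$ multiplies $\rho$ and all the $D_n$ by the same factor. In view of this and (1.1), we may assume that $B(1)\subset F$. Put $\Delta=\operatorname{diam}F$. By convexity,
$$(1-\gamma)F+B(\gamma)\subset F,\qquad 0<\gamma<1.\tag{3.1}$$

Let $\mathcal M$ be the set of sequences $\mathbf A=\{A_n\}$ of nonexpansive mappings $X\to F$. Define $\rho$ and $D_n$ on $\mathcal M$ by the formulas above, with $A_n$ in place of $\widetilde T_n$; both still refer to $K$. Every member of $\mathcal N$ is the mean of a constant family. It also extends to a nonexpansive mapping $X\to F$, by Theorem 1.2 followed by the metric projection onto $F$. Hence $\mathcal M$ and $\mathcal M_\Omega$ have the same metric quotient, on which the $D_n$ are well defined. It therefore suffices to work in $\mathcal M$. Induction gives
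$$|D_n(\mathbf A)-D_n(\mathbf S)|\le2n\rho(\mathbf A,\mathbf S).\tag{3.2}$$

For unit vectors $u,u'$ and $s,t\ge0$,
$$\|su-tu'\|^2=(s-t)^2+st\|u-u'\|^2.\tag{3.3}$$
It follows that if $\psi\ge0$ is $\Lambda$-Lipschitz and $\psi(0)=0$, then the radial mapping $x\mapsto\psi(\|x\|)x/\|x\|$ with profile $\psi$ is $\Lambda$-Lipschitz. We use two nonexpansive radial mappings.

- $H_t$ has profile $s\mapsto(s-t)_+$. It vanishes on $B(t)$ and moves points by at most $t$.
- $N_t$ has profile $s\mapsto\min\{s,(2t-s)_+\}$. It is the identity on $B(t)$, vanishes outside $B(2t)$ and takes values in $B(t)$.

For $s<t$, let $\theta_{s,t}$ equal $1$ on $B(s)$, vanish outside $B(t)$, and be affine in $\|x\|$ in between.

We often use the following fact: a mapping on $X$ is nonexpansive if every segment splits into finitely many closed subsegments on each of which the mapping is nonexpansive.

Our first lemma gives the upper bound. It bends every segment in directions which the given sequence does not use. The bending is done with Schoenberg's Gaussian embedding [15], and the idea is reminiscent of Nash's corrugations [11].

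**Lemma 3.1.** *Let $X$ be nonseparable and let $\lambda\in(0,1]$. There is $r_0>0$ such that for every $\mathbf A\in\mathcal M$ and $r\in(0,r_0]$, there is $\mathbf Z\in\mathcal M$ with $\rho(\mathbf Z,\mathbf A)\le(\Delta+4)r$ and with the following property. If $\mathbf S\in\mathcal M$ and $\rho(\mathbf S,\mathbf Z)\le2^{-7}\lambda^2r$, then*
$$D_{n(r)}(\mathbf S)\le\lambda\sqrt r,\qquad\text{where } n(r)=\lfloor2^{11}r^{-1}\log(1/r)\rfloor.$$

*Proof.* Assume that $r\le\lambda^2/32$. There is a separable closed subspace $X_0$ which is invariant under all the $A_n$. To obtain it, start from $\{0\}$, repeatedly take the closed span of the current subspace and all its images, and close the union. Let $P$ be the orthogonal projection onto $X_0$ and let $Qx=x-Px$.

Since $X_0^\perp$ is infinite-dimensional, it contains a copy of the separable Hilbert space $\bigoplus_{j\ge0}X_0^{\otimes j}$. Define $\Phi:X_0\to X_0^\perp$ by
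$$\Phi x=e^{-\|x\|^2/(2r)}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{r^jj!}}.$$
Then $\langle\Phi x,\Phi y\rangle=e^{-\|x-y\|^2/(2r)}$. Hence $\|\Phi x\|=1$ and $\|\Phi x-\Phi y\|^2\le\|x-y\|^2/r$. Taking the inner product with $\Phi x$, we also get
$$\|\Phi(x+h)-2\Phi x+\Phi(x-h)\|\ge2-2e^{-\|h\|^2/(2r)}\ge\frac{\|h\|^2}{2r}\quad\text{if }\|h\|^2\le r.\tag{3.4}$$

Put $\chi(t)=\min\{r,(3r-t)_+\}$ and
$$Z_nx=(1-r)A_n(Px+H_{3r}Qx)+\chi(\|Qx\|)\,\Phi(Px).$$
By (3.1), $Z_n$ takes values in $F$. Clearly $\|Z_nx-A_nx\|\le(\Delta+4)r$.

Where $\|Qx\|\ge3r$, the second summand vanishes and $Z_n$ is nonexpansive. Where $\|Qx\|\le3r$, the first summand is $(1-r)A_nPx\in X_0$. For $x,y$ in this region, orthogonality and (3.3) give
$$\|Z_nx-Z_ny\|^2\le\big((1-r)^2+r\big)\|P(x-y)\|^2+\|Q(x-y)\|^2\le\|x-y\|^2.$$
Thus $\mathbf Z\in\mathcal M$.

Let $\mathbf S$ be as in the statement. Since $\|QA_ny\|=\|Q(A_ny-A_nPy)\|\le\|Qy\|$, we have
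$$\|QS_nx\|\le\max\{\|Qx\|-2r,\ 2r\},\qquad x\in F.$$
So the convex set $\Sigma=\{x\in F:\|Qx\|\le2r\}$ is invariant under every $S_n$, and every product of length $1+\lceil\Delta/(2r)\rceil$ maps $K$ into $\Sigma$. On $\Sigma$ we have $QZ_nx=r\Phi(Px)$.

Let $\sigma\in[\lambda,1]$, and suppose that $x\pm h\in\Sigma$ and $\sigma\sqrt r/2\le\|h\|\le\sigma\sqrt r$. Then $\|Ph\|^2\ge\|h\|^2-4r^2\ge\|h\|^2/2$. By (3.4),
$$\|S_n(x+h)-2S_nx+S_n(x-h)\|\ge\frac{\|h\|^2}4-\frac{\lambda^2r}{32}\ge\frac{\|h\|^2}8.$$
Since $S_n$ is nonexpansive, the parallelogram law yields
$$\|S_n(x+h)-S_n(x-h)\|\le\Big(4\|h\|^2-\frac{\|h\|^4}{64}\Big)^{1/2}\le2\|h\|(1-2^{-11}\sigma^2r).$$
A segment of length at least $\sigma\sqrt r$ splits into pieces with lengths in $[\sigma\sqrt r,2\sigma\sqrt r]$. Therefore
$$\|S_nx-S_ny\|\le(1-2^{-11}\sigma^2r)\|x-y\|\quad\text{if }x,y\in\Sigma\text{ and }\|x-y\|\ge\sigma\sqrt r.$$

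Taking $\sigma=1$, we see that $\lceil2^{11}r^{-1}\log(\Delta/\sqrt r)\rceil$ factors reduce every distance in $\Sigma$ to at most $\sqrt r$. Taking $\sigma=\lambda$, we see that $\lceil2^{11}\lambda^{-2}r^{-1}\log(1/\lambda)\rceil$ further factors reduce it to at most $\lambda\sqrt r$. The total number of factors is $2^{10}r^{-1}\log(1/r)+O(1/r)$, where the implied constant depends only on $\lambda$ and $\Delta$. This is at most $n(r)$ for small $r$. □

The lower bounds require us to repair an arbitrary perturbation of size $r$ at a cost less than $\alpha r$. The next three lemmata are the local tools. The first is a crude quantitative form of the argument behind Kenderov's continuity theorem [9].

**Lemma 3.2.** *For each $\eta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. If $g:B(z,t)\to B(r)$ is monotone, then there are a ball $B(z',\kappa t)\subset B(z,t)$ and a vector $c\in B(r)$ such that $\|g-c\|\le\eta r$ on that ball.*

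*Proof.* We may assume that $z=0$ and $t=r=1$. Fix an integer $k\ge6/\eta^2$, and put $\kappa=1/(2k^2)$ and $m_j=\sup_{B(j/k)}\|g\|^2$. For some $j\in\{0,\dots,k-1\}$ we have $m_{j+1}\le m_j+1/k$. Choose $x\in B(j/k)$ such that $c=g(x)$ satisfies $\|c\|^2\ge m_j-1/k$, and set $z'=x+c/(2k)$.

Let $y=z'+h$ with $\|h\|\le\kappa$. Then $y\in B((j+1)/k)$. Monotonicity gives $\langle g(y)-c,\ c/(2k)+h\rangle\ge0$, so that $\langle g(y)-c,c\rangle\ge-2/k$. Hence
$$\|g(y)-c\|^2=\|g(y)\|^2-\|c\|^2-2\langle g(y)-c,c\rangle\le6/k\le\eta^2.\qquad\square$$

**Lemma 3.3.** *Let $V:X\to X$ be nonexpansive, and suppose that $\|Vx-x-c\|\le\delta\le t$ on $B(z,3t)$. Then there is a nonexpansive $V':X\to X$ such that $V'x=x+c$ on $B(z,t)$ and $\sup_X\|V'-V\|\le6\delta$.*

*Proof.* Translating the domain and the range, we may assume that $z=c=0$. Put $\tau=\delta/t$ and
$$Gx=Vx+\theta_{2t,3t}(x)(x-Vx),\qquad W=N_t+H_{4t}\circ V,\qquad V'=(1-\tau)G+\tau W.$$
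The mapping $H_{4t}\circ V$ vanishes on $B(3t)$. So $W$ is nonexpansive, is the identity on $B(t)$, and vanishes on the annulus $2t\le\|x\|\le3t$. Moreover, $\|W-V\|\le5t$.

The mapping $G$ is $(1+\tau)$-Lipschitz on this annulus and nonexpansive on either side of it. Since $(1-\tau)(1+\tau)\le1$, the mapping $V'$ is nonexpansive. It is the identity on $B(t)$, and $\|V'-V\|\le\delta+5\tau t=6\delta$. □

Extensions which stay close to a given mapping were studied by Kopecká [10] and Ciosmak [5]. We need the following statement of that kind.

**Lemma 3.4.** *Let $\Sigma\subset X$ be nonempty, closed and convex, and let $\delta>0$. Let $V:X\to X$ and $U:\Sigma\to X$ be nonexpansive mappings such that*
$$\|Vx-Ux\|\le\delta,\qquad\langle Vx-Ux,\ Uy-Ux\rangle\le\delta^2\qquad(x,y\in\Sigma).$$
*Then $U$ has a nonexpansive extension $V':X\to X$ with $\sup_X\|V'-V\|\le7\delta$.*

*Proof.* Let $\pi$ be the metric projection onto $\Sigma$ and let $d(y)=\|y-\pi y\|$. For $d(y)\ge3\delta$, put
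$$\hat y=y-3\delta\,\frac{y-\pi y}{d(y)}.$$
The mapping $y\mapsto\hat y$ is a restriction of the proximal mapping of the convex function $3\delta d$, so it is nonexpansive.

Fix such a point $y$, write $d=d(y)$, and let $x\in\Sigma$. Since $\langle y-x,y-\pi y\rangle\ge d^2$,
$$\|\hat y-x\|^2\le\|y-x\|^2-6\delta d+9\delta^2\le\|y-x\|^2-3\delta d.$$
We also have $\|V\hat y-U\pi y\|\le(d-3\delta)+\delta\le d$. Consequently,
$$\begin{aligned}\|V\hat y-Ux\|^2&\le\|V\hat y-Vx\|^2+2\langle V\hat y-Ux,\ Vx-Ux\rangle\\&\le\|y-x\|^2-3\delta d+2\delta d+2\delta^2\le\|y-x\|^2.\end{aligned}$$
Thus the mapping which equals $U$ on $\Sigma$ and $y\mapsto V\hat y$ on $\{d\ge3\delta\}$ is nonexpansive. Extend it to $V'$ by Theorem 1.2. If $d(y)\ge3\delta$, then $\|V'y-Vy\|\le3\delta$. Otherwise, comparison at $\pi y$ gives $\|V'y-Vy\|\le2d(y)+\delta\le7\delta$. □

We now describe the sequences near which the repair is possible. Call $\mathbf A\in\mathcal M$ *persistent* if there are a finite set $I\subset\mathbb N$ and $\varepsilon>0$ such that arbitrarily long products of the mappings $A_n$, $n\in I$, map $K$ onto sets of diameter at least $\varepsilon$. In that case $D_n(\mathbf A)\ge\varepsilon$ for all $n$.

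If $X$ is separable, put $Y=X$. Otherwise, fix a unit vector $v$ and put $Y=\mathbb Rv$. Let $\Pi$ be the orthogonal projection onto $Y$.

A *bouquet* of $\mathbf A$ consists of:

- a number $R>0$, an integer $L\ge1$, an index $i$ and an infinite set $J\subset\mathbb N\setminus\{i\}$;
- vectors $u_n$, $n\in J$, which form a dense subset of $Y\cap B(R)$;
- a point $q$ and, for each $n\in J$, distinct points $p_{n,1},\dots,p_{n,L}$ with $p_{n,L}=q$.

Writing $\Gamma$ for the set of all the points $p_{n,j}$, we require the following.

**(B1)** The balls $B(p,5R)$, $p\in\Gamma$, are pairwise disjoint and lie in $F$.

**(B2)** $A_iq=q$, $\ A_nq=p_{n,1}+u_n$ and $A_ip_{n,j}=p_{n,j+1}$ for $n\in J$ and $j<L$.

**(B3)** If $(n,p)\in(\{i\}\times\Gamma)\cup(J\times\{q\})$, then $A_n(p+x)=A_np+\Pi N_Rx$ for $x\in B(4R)$.

A sequence with a bouquet is persistent, because $A_i$ fixes every point of $q+(Y\cap B(R))$.

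Step 3 of the next proof flattens a mapping near a separated set and inserts isometric pieces there. This device is adapted from Dymond [7, Lemma 3.3].

**Lemma 3.5.** *Let $\mathbf A^0\in\mathcal M$ and let $I\subset\mathbb N$ be finite. Every neighborhood of $\mathbf A^0$ contains a sequence $\mathbf A$ which has a bouquet and satisfies $A_n=A_n^0$ for $n\in I$.*

*Proof.* **Step 1.** Fix a small $\gamma\in(0,1)$ and an index $i\notin I$. Let $q$ be the fixed point of $(1-\gamma)A_i^0$. Put
$$G_ix=q+H_\gamma\big((1-\gamma)A_i^0x-q\big),\qquad G_n=(1-\gamma)A_n^0\quad(n\notin I\cup\{i\}).$$
These mappings are $(1-\gamma)$-Lipschitz and take values in $(1-\gamma)F$. Moreover,
$$\|G_ix-q\|\le(\|x-q\|-\gamma)_+.\tag{3.5}$$

**Step 2.** For $n\notin I\cup\{i\}$ and $1\le j\le1+\lceil\Delta/\gamma\rceil$, let $y_{n,j}=G_i^{j-1}G_nq$. Every sequence in $X$ has a subsequence which either converges or is separated, meaning that its mutual distances have a positive lower bound. So there is an infinite set $J$ such that, for each $j$, the sequence $\{y_{n,j}\}_{n\in J}$ is convergent or separated, and $\|y_{n,j}-q\|$ has a limit $d_j$ along $J$. By (3.5), there is a first index $L$ with $d_L=0$, and $d_1>\dots>d_L$.

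For $j\le L$, put $p_{n,j}=y_{n,j}$ in the separated case and $p_{n,j}=\lim_{m\in J}y_{m,j}$ in the convergent case. Then $p_{n,L}=q$ and, along $J$,
$$\|G_nq-p_{n,1}\|\to0,\qquad\|G_ip_{n,j}-p_{n,j+1}\|\to0\quad(j<L).\tag{3.6}$$

The numbers $d_j$ are distinct. Hence, after finitely many indices are removed from $J$, points with different $j$ are distinct, and all mutual distances in $\Gamma=\{p_{n,j}\}$ are at least some $s>0$.

Define $q^+=q$ and $p_{n,j}^+=p_{n,j+1}$ for $j<L$. This is unambiguous, because convergence at level $j$ implies convergence at level $j+1$. Choose $R>0$ with $5R\le\gamma$ and $18R\le\gamma s$. Remove finitely many more indices so that the norms in (3.6) are at most $R$. Then choose vectors $u_n$, $n\in J$, forming a dense subset of $Y\cap B(R)$. Since $\Gamma\subset(1-\gamma)F$, condition (B1) holds.

**Step 3.** Let $G:X\to(1-\gamma)F$ be $(1-\gamma)$-Lipschitz, let $\Gamma'\subset\Gamma$, and let points $y_p$ satisfy $\|y_p-Gp\|\le2R$ for $p\in\Gamma'$.

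Let $\Psi$ be the radial mapping on $B(s/3)$ whose profile vanishes on $[0,6R]$ and increases affinely to $s/3$ on $[6R,s/3]$. It is $(1-\gamma)^{-1}$-Lipschitz and moves points by at most $6R$. Define
$$G'(p+x)=G(p+\Psi x)+\Pi N_Rx+\theta_{4R,6R}(x)(y_p-Gp)\qquad(p\in\Gamma',\ \|x\|\le s/3),$$
and let $G'=G$ elsewhere. The two definitions agree when $\|x\|=s/3$.

On each of the regions $\|x\|\le4R$, $\ 4R\le\|x\|\le6R$ and $6R\le\|x\|\le s/3$, at most one summand is nonconstant, and that summand is nonexpansive. A segment meets only finitely many of the balls $B(p,s/3)$. Hence $G'$ is nonexpansive. It takes values in $F$ by (3.1), satisfies $\|G'-G\|\le9R$, and obeys $G'(p+x)=y_p+\Pi N_Rx$ on $B(4R)$.

Apply this construction to $G_i$, with $\Gamma'=\Gamma$ and $y_p=p^+$, to obtain $A_i$. For $n\in J$, apply it to $G_n$, with $\Gamma'=\{q\}$ and $y_q=p_{n,1}+u_n$, to obtain $A_n$. Put $A_n=A_n^0$ for all other $n$. Then (B2) and (B3) hold, and $\rho(\mathbf A,\mathbf A^0)\le\gamma\Delta+\gamma+9R\le(\Delta+3)\gamma$. □

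For the rest of this section, fix a sequence $\mathbf A$ with a bouquet. We call the pairs $e=(n,p)$ in (B3) *cells*. For $n\in J$, the *loop with shift $u_n$* is the list of $L$ distinct cells
$$(n,q),\ (i,p_{n,1}),\ \dots,\ (i,p_{n,L-1}).$$
The cell $e_0=(i,q)$ belongs to none of these loops. Put $u_e=u_n$ if $e=(n,q)$ with $n\in J$, and $u_e=0$ for all other cells.

For $\mathbf S\in\mathcal M$ and a cell $e=(n,p)$, define
$$S_ex=S_n(p+x)-A_np.$$
We follow orbits in local coordinates, measured from the current point of $\Gamma$. By (B2), passing through $e$, that is, applying $S_n$, changes the local coordinate $x$ into $S_ex+u_e$. After a complete loop, and also after $e_0$, the current point is again $q$. If $\rho(\mathbf S,\mathbf A)\le r$, then
$$\|S_ex-\Pi x\|\le r,\qquad x\in B(R).\tag{3.7}$$

The next lemma allows us to modify finitely many cells independently.

**Lemma 3.6.** *Let $\rho(\mathbf S,\mathbf A)\le r\le R$, $\eta\in(0,1)$ and $0<\delta\le\eta R$. Let $E$ be a finite set of cells. For $e\in E$, let $V_e:X\to X$ be nonexpansive with $\sup_X\|V_e-S_e\|\le\delta$. Then there is $\mathbf S'\in\mathcal M$ such that $\rho(\mathbf S',\mathbf S)\le\delta+\eta r$ and*
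$$S_e'=(1-\eta)V_e+\eta\Pi\quad\text{on }B(R),\qquad e\in E.$$

*Proof.* Write $\theta=\theta_{2R,3R}$. For $e=(n,p)\in E$ and $\|x\|\le3R$, put
$$G_n(p+x)=A_np+\theta(x)V_ex+(1-\theta(x))S_ex.$$
In all other cases put $G_n=S_n$. By (B3), the modified values lie in $B(A_np,3R)$, which is contained in $F$ by (B1) and (B2).

Let $S_n'=(1-\eta)G_n+\eta A_n$. On the annuli $2R\le\|x\|\le3R$ of the modified cells, $G_n$ is $(1+\delta/R)$-Lipschitz and $A_n$ is constant. Since $(1-\eta)(1+\eta)\le1$, the mapping $S_n'$ is nonexpansive there. On the remaining regions both $G_n$ and $A_n$ are nonexpansive. Thus $\mathbf S'\in\mathcal M$. The other assertions follow from the definition and (B3). □

In the next two lemmata, the meaning of "sufficiently small" depends only on the bouquet and on $\alpha$.

**Lemma 3.7.** *Let $X$ be separable and let $\alpha\in(0,1)$. There is $\varepsilon>0$ such that for all sufficiently small $r>0$ and all $\mathbf S\in\mathcal B(\mathbf A,r)$, the ball $\mathcal B(\mathbf S,\alpha r)$ contains a persistent sequence $\mathbf S'$ with $D_n(\mathbf S')\ge\varepsilon$ for all $n$.*

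*Proof.* Put $\eta=\alpha/20$ and $M=\lceil(L+1)/\eta\rceil$. Let $\kappa$ be given by Lemma 3.2, and let $t=\kappa^{L+1}R/3$.

For every cell $e$, the mapping $x\mapsto x-S_ex$ is monotone, and by (3.7) it is bounded by $r$ on $B(R)$. Lemma 3.2 gives a ball of radius $\kappa R$ in $B(R)$ and a vector $c_0\in B(r)$ such that $\|S_{e_0}x-x-c_0\|\le\eta r$ on that ball.

For small $r$ we have $Mr\le R$. Since the shifts are dense in $B(R)$, there is a loop $e_1,\dots,e_L$ whose shift $u$ satisfies
$$\|u+(1-\eta)Mc_0\|\le r.\tag{3.8}$$
Apply Lemma 3.2 to its cells in turn, each time inside the preceding ball. We obtain a ball $B(z,3t)\subset B(R)$ and vectors $c_1,\dots,c_L\in B(r)$ such that
$$\|S_{e_j}x-x-c_j\|\le\eta r,\qquad x\in B(z,3t),\quad 0\le j\le L.$$

Put $c_j'=c_j$ for $j\ge1$, and define $c_0'$ by
$$u+(1-\eta)(Mc_0'+c_1'+\dots+c_L')=0.\tag{3.9}$$
By (3.8),
$$\|c_0'-c_0\|\le\frac{(L+1)r}{(1-\eta)M}\le2\eta r.$$
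For small $r$, Lemma 3.3 with $\delta=3\eta r$ gives nonexpansive mappings $V_{e_j}$ which are within $18\eta r$ of $S_{e_j}$ and equal $x\mapsto x+c_j'$ on $B(z,t)$. Lemma 3.6 then gives $\mathbf S'$ with $\rho(\mathbf S',\mathbf S)\le19\eta r<\alpha r$ and
$$S'_{e_j}x=x+(1-\eta)c_j',\qquad x\in B(z,t),\quad 0\le j\le L.$$

Start with a local coordinate in $B(z,t/2)$, pass once through the loop, and then pass $M$ times through $e_0$. The lengths of the translations involved add up to at most $(3M+L+1)r$, which is at most $t/2$ for small $r$. So the local coordinate stays in $B(z,t)$, and by (3.9) it returns to its initial value.

Thus a finite product of members of $\mathbf S'$ fixes every point of $q+B(z,t/2)\subset K$. The assertion follows with $\varepsilon=t$. □

In a nonseparable space, countably many shifts cannot cancel every drift. We control the drift along one line only.

**Lemma 3.8.** *Let $X$ be nonseparable and let $\alpha\in(0,1)$. There is $\varepsilon>0$ such that for all sufficiently small $r>0$ and all $\mathbf S\in\mathcal B(\mathbf A,r)$, the ball $\mathcal B(\mathbf S,\alpha r)$ contains a persistent sequence $\mathbf S'$ with $D_n(\mathbf S')\ge\varepsilon w_n$ for all $n$.*

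*Proof.* Write $\phi(x)=\langle x,v\rangle$ and $x^\perp=x-\phi(x)v$. By (3.7),
$$|\phi(S_ex)-\phi(x)|\le r,\qquad\|(S_ex)^\perp\|\le r\qquad(x\in B(R)).\tag{3.10}$$
Choose two loops whose shifts $u_\pm$ satisfy $\pm\phi(u_\pm)\in[Lr,2Lr]$, and let $E$ be the set of their cells. Put $C=100L/R+1$.

**Step 1: a point near which the drift varies slowly.** For $e\in E$, the function $g_e(t)=t-\phi(S_e(tv))$ is continuous and nondecreasing on $[-R,R]$, and $|g_e|\le r$ there. The Stieltjes measure $\nu$ of $\sum_{e\in E}g_e$ on this interval has mass at most $4Lr$.

By the Hardy–Littlewood weak type inequality, the set of those $t$ for which $\nu([t-s,t+s])>\Lambda s$ for some $s>0$ has Lebesgue measure at most $6\nu(\mathbb R)/\Lambda$. For $\Lambda=100Lr/R$, this is less than $R/2$. Hence there is $t_0\in[-R/4,R/4]$ such that
$$|g_e(t)-g_e(t_0)|\le\frac{100Lr}{R}|t-t_0|,\qquad|t|\le R,\quad e\in E.$$

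Suppose that $t=\phi(x)$ satisfies $|t-t_0|\le R/2$ and that $\|x^\perp\|\le r$. Then $\|x-(t\pm\sqrt r)v\|\le\sqrt r+r^{3/2}$. Since $\phi\circ S_e$ is $1$-Lipschitz,
$$-g_e(t+\sqrt r)-r^{3/2}\le\phi(S_ex)-t\le-g_e(t-\sqrt r)+r^{3/2}.$$
With $c_e=-g_e(t_0)\in[-r,r]$, we conclude that for all such $x$,
$$|\phi(S_ex)-\phi(x)-c_e|\le Cr\big(|\phi(x)-t_0|+\sqrt r\big).\tag{3.11}$$

**Step 2: a lower bound for $\mathbf S$ itself.** Start from the local coordinate $x_0=t_0v$ at $q$. Whenever a new loop is to be chosen, use the one with shift $u_+$ if the current coordinate satisfies $\phi\le t_0$, and the one with shift $u_-$ otherwise. Let $x_k$ be the local coordinate after $k$ cells.

By (3.10), the first loop changes $\phi$ by an amount in $[0,3Lr]$, and the second by an amount in $[-3Lr,0]$. An initial part of either loop changes $\phi$ by at most $3Lr$ in absolute value. By induction, $|\phi(x_k)-t_0|\le3Lr$ at the end of each loop, and
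$$|\phi(x_k)-t_0|\le6Lr,\qquad\|x_k^\perp\|\le r\qquad\text{for all }k.\tag{3.12}$$

Send $y_0=(t_0+R/4)v$ through the same cells. Then $\|y_k-x_k\|\le R/4$. For small $r$, it follows that $y_k\in B(R)$, $\|y_k^\perp\|\le r$ and $|\phi(y_k)-t_0|\le R/2$. Put $d_k=|\phi(y_k-x_k)|$. By (3.11) and (3.12),
$$d_{k+1}\ge d_k-Cr(d_k+12Lr+2\sqrt r)\ge d_k-Cr(d_k+3\sqrt r).$$
Therefore
$$D_n(\mathbf S)+3\sqrt r\ge\frac R4(1-Cr)^n\ge\frac R4e^{-2Crn}.\tag{3.13}$$
This holds for all $n$, all sufficiently small $r$ and every $\mathbf S\in\mathcal B(\mathbf A,r)$.

**Step 3: repair on a tube.** Put $\eta=\alpha/9$ and choose $\kappa\in(0,1)$ with $4C\kappa+2\sqrt{6C\kappa}\le\eta^2$. Let $\ell=\kappa\sqrt r$ and
$$\Sigma=\{x:\ |\phi(x)-t_0|\le\ell,\ \|x^\perp\|\le r\}\subset B(R).$$
For $x\in\Sigma$ and $e\in E$, put
$$\bar x=t_0v+x^\perp,\qquad U_ex=(\phi(x)+c_e)v+(S_e\bar x)^\perp.$$
The mapping $U_e$ is nonexpansive by orthogonality, and $\|(U_ex)^\perp\|\le r$. By (3.11),
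$$|\phi(S_ex-U_ex)|\le2Cr^{3/2}.$$
Again by (3.11), the number $|\phi(S_ex-S_e\bar x)|$ lies between $\|x-\bar x\|-3Cr^{3/2}$ and $\|x-\bar x\|$. Since $\|x-\bar x\|\le\ell$,
$$\|(S_ex-U_ex)^\perp\|^2\le\|x-\bar x\|^2-|\phi(S_ex-S_e\bar x)|^2\le6C\ell r^{3/2}=6C\kappa r^2.$$
For small $r$ and $x,y\in\Sigma$, these estimates give $\|S_ex-U_ex\|\le\eta r$ and
$$\langle S_ex-U_ex,\ U_ey-U_ex\rangle\le2Cr^{3/2}\cdot2\ell+\sqrt{6C\kappa}\,r\cdot2r\le\eta^2r^2.$$

Apply Lemma 3.4 with $\delta=\eta r$ to each cell of $E$, and then apply Lemma 3.6. We obtain $\mathbf S'$ with $\rho(\mathbf S',\mathbf S)\le8\eta r<\alpha r$ such that
$$\phi(S_e'x)=\phi(x)+(1-\eta)c_e,\qquad\|(S_e'x)^\perp\|\le r\qquad(x\in\Sigma,\ e\in E).$$
In particular, $\mathbf S'$ satisfies the inequalities in (3.10) on $\Sigma$.

Now use the switching rule of Step 2 for $\mathbf S'$, starting from $x_0=t_0v$ and $y_0=(t_0+\ell/2)v$. For small $r$ we have $6Lr\le\ell/2$. By induction, (3.12) holds, both orbits stay in $\Sigma$, and $\phi(y_k-x_k)=\ell/2$ for all $k$. At most three members of $\mathbf S'$ are used. So $\mathbf S'$ is persistent, and
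$$D_n(\mathbf S')\ge\kappa\sqrt r/2\qquad\text{for all }n.\tag{3.14}$$

**Step 4: combining the bounds.** Since $\mathbf S'\in\mathcal B(\mathbf A,2r)$, inequality (3.13) applies to $\mathbf S'$ with $2r$ in place of $r$. Together with (3.14), it yields a constant $c>0$, depending only on $R$ and $\kappa$, such that
$$D_n(\mathbf S')\ge c\big(\sqrt r+e^{-4Crn}\big)\qquad\text{for all }n.$$
If $r\ge(\log n)/(16Cn)$, then $\sqrt r\ge w_n/(4\sqrt C)$. Otherwise, $e^{-4Crn}\ge n^{-1/4}\ge w_n$. We may therefore take $\varepsilon=c/(4\sqrt C)$. □

## 4. Proofs of the main results

*Proof of Theorems 2.1 and 2.2(b).* We use the standard Baire category method for disproving σ-lower porosity; see [17]. Put $b_n=1$ if $X$ is separable and $b_n=w_n$ otherwise. In both cases $a_n/b_n\to0$ and $a_n\to0$.

By Lemma 3.5, $\mathcal V$ contains a persistent sequence. So for some $m$, the set
$$\mathcal U=\{\mathbf A\in\mathcal M:\ \mathbf A\text{ is persistent and }D_n(\mathbf A)>a_n\text{ for all }n\ge m\}$$
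meets $\mathcal V$. Let $\mathcal E$ be the closure of $\mathcal U$. By (3.2), we have $D_n\ge a_n$ on $\mathcal E$ for all $n\ge m$. Theorem 1.1 therefore shows that $\mathcal E\setminus\mathcal S(a)$ is σ-porous. It remains to prove that $\mathcal E\cap\mathcal V$ is not σ-porous.

Suppose that it is. The closure of a porous set is porous, and $\mathcal E$ is complete. By Baire's theorem, there are an open set $\mathcal W$ and a porous set $\mathcal P$, with constant $\alpha$ say, such that
$$\emptyset\ne\mathcal E\cap\mathcal W\subset\mathcal P.$$

Choose $\mathbf A^0\in\mathcal U\cap\mathcal W$, and let $I$ and $\varepsilon_0$ witness its persistence. Lemma 3.5 gives sequences $\mathbf A$ with a bouquet which are arbitrarily close to $\mathbf A^0$ and agree with it on $I$. Each of them satisfies $D_n(\mathbf A)\ge\varepsilon_0$ for all $n$. Only finitely many $n$ satisfy $a_n\ge\varepsilon_0$. Hence, by (3.2), we may fix such a sequence $\mathbf A$ in $\mathcal U\cap\mathcal W$.

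Apply Lemma 3.7 or Lemma 3.8 to $\mathbf A$ and $\alpha$, and let $\varepsilon$ be the resulting number. Choose $n_1$ such that $\varepsilon b_n>a_n$ for $n\ge n_1$. For all sufficiently small $r$, the following hold:

- $\mathcal B(\mathbf A,r)\subset\mathcal W$;
- $D_n>a_n$ on $\mathcal B(\mathbf A,r)$ for $m\le n<n_1$, by (3.2);
- there is a ball $\mathcal B(\mathbf S,\alpha r)\subset\mathcal B(\mathbf A,r)\setminus\mathcal P$.

By the lemma, this last ball contains a persistent sequence $\mathbf S'$ with $D_n(\mathbf S')\ge\varepsilon b_n>a_n$ for $n\ge n_1$. Then $\mathbf S'\in\mathcal U\cap\mathcal W\subset\mathcal P$, which is a contradiction. □

*Proof of Theorem 2.2(a).* For positive integers $j$ and $m$, let
$$\mathcal P_{j,m}=\{\mathbf S\in\mathcal M:\ D_n(\mathbf S)>46w_n/j\text{ for all }n\ge m\}.$$
For small $r$ we have $n(r)\ge\max\{m,1/r\}$. Hence $w_{n(r)}^2\ge2^{-11}r$, and so $\sqrt r\le46w_{n(r)}$.

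By Lemma 3.1 with $\lambda=1/j$, for all small $r$, every ball $\mathcal B(\mathbf A,(\Delta+5)r)$ contains a ball of radius $2^{-7}j^{-2}r$ which misses $\mathcal P_{j,m}$. Thus each $\mathcal P_{j,m}$ is porous. Outside the union of these sets, $\liminf D_n/w_n=0$. □

*Proof of Theorem 2.3.* Put $\mathcal H_\varepsilon=\{D_\infty\ge\varepsilon\}$ for $\varepsilon>0$.

Let $X$ be separable, let $\alpha\in(0,1)$, and fix a sequence with a bouquet. Lemma 3.7 gives $\varepsilon>0$ for which $\mathcal H_\varepsilon$ is not porous with constant $\alpha$. By (1.1), $\mathcal G_k\supset\mathcal H_\varepsilon$ for all large $k$, and so $\alpha_k^*\le\alpha$ for these $k$.

Let $X$ be nonseparable. Lemma 3.1 with $\lambda=1$ and $\sqrt r<\varepsilon$ shows that every $\mathcal H_\varepsilon$ is porous with constant $2^{-7}/(\Delta+5)$. By (1.1), so is every $\mathcal G_k$. □

*Proof of Proposition 2.4.* By (3.2), the sets
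$$\mathcal O_m=\bigcup_{n\ge m}\{D_n>ma_n\},\qquad\mathcal O_m'=\bigcup_{n\ge m}\{D_n<a_n/m\}$$
are open. Each $\mathcal O_m$ contains all persistent sequences, so it is dense by Lemma 3.5.

Suppose that $a_n^{1/n}\to1$. For $\mathbf A\in\mathcal M$ and $\gamma\in(0,1)$, the sequence $\{(1-\gamma)A_n\}$ satisfies $D_n\le\Delta(1-\gamma)^n$ and thus belongs to $\mathcal O_m'$. So $\mathcal O_m'$ is dense as well. Taking intersections over $m$ proves both assertions. □

**Remark 4.1.** Theorem 2.1 shows that no rate can be added to Theorem 1.1 in the generality in which it is stated, or even for $K=F=[-1,1]$. We have not determined what happens in individual non-Hilbertian Banach spaces, for sets $F$ with empty interior, or for the weaker notion of σ-upper porosity.
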